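# The Critical Number of Components of the Gaussian Mixture Channel Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional mean estimator (CME) of a Gaussian mixture model (GMM) can approximate the optimal estimator when the number of components grows and the dimension is fixed. We determine how many components this takes in high dimension. For every stationary channel of finite power, observed in $L$ blocks, there is a critical rate $R^\star$: with $e^{LR}$ components, $R>0$, the minimum mean square error (MMSE) per block is asymptotically attainable if and only if $R\ge R^\star$. For ergodic channels, $R^\star$ is the least information rate between the observation and a latent process given which the noiseless observation is Gaussian. The means, covariance matrices, and training method are unrestricted, and the observation matrix may be noninvertible. We also find the critical rate at which one GMM serves all observation matrices and noise levels. At every positive rate, we express the mean square error (MSE) of the maximum likelihood GMM as a derivative of the optimal cross-entropy, which has a single-letter form for memoryless channels. For fully observed memoryless channels, subexponentially many components are asymptotically no better than one.

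## I. Introduction

Koller, Fesl, Turan, and Utschick [1] fit a $K$-component GMM to channel samples and estimate the channel with the closed-form CME of this GMM. For invertible observation matrices, they prove pointwise convergence to the true CME whenever the mixture densities converge uniformly. Their simulations show that about a hundred components can perform very well with 128 antennas. The method has since been evaluated on measured channels [2] and extended to structured covariance matrices [3], [4].

The cost of the estimator is proportional to $K$. Its asymptotic optimality is therefore useful only if the required $K$ stays moderate as arrays grow. A convergence theorem in fixed dimension does not tell us when this happens, or which property of the channel decides it.

In this paper, we answer this question with a coding theorem. Consider all ways of writing a stationary ergodic signal as a conditionally Gaussian process. Each has a price, namely the information rate between the conditioning variable and the observation. The lowest price is exactly the exponential growth rate of the required number of components (Theorem 1). The converse covers all GMMs, including those tuned directly for the MSE, which need not resemble the channel distribution.

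Three further results complete the picture. Theorem 2 treats the mode of operation of [1], in which the GMM is chosen before the observation matrix and the signal-to-noise ratio (SNR). Theorem 3 gives the exact asymptotic MSE of maximum likelihood fitting, also below the critical rate. Theorem 4 treats subexponential $K$. As examples, the critical rate is zero for the conditionally Gaussian 3GPP model used in [1], whereas for Bernoulli–Gaussian channels it equals the information that the observation carries about the support.

Section II introduces the signal models and Section III reviews related work. Section IV states and discusses the results, and Section V evaluates them for particular channel models. The theorems are proved in the appendices.

*Notation:* Logarithms are natural, and $\|\cdot\|$ is the Euclidean or spectral norm. We write $\mathsf H$ for differential entropy, $\mathsf I$ for mutual information, $\imath$ for information density, and $D$ for relative entropy. The standard Gaussian density is $\gamma$. Covariance matrices may be singular unless stated otherwise. For a process $(x_t)_{t\in\mathbb Z}$, the bold letter $\mathbf x$ denotes the vector that stacks $x_1,\dots,x_L$.

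## II. Signal Models

The channel is a stationary process $(h_t)_{t\in\mathbb Z}$ with values in $\mathbb R^n$ and $\mathrm E\|h_1\|^2<\infty$. No density is assumed. We observe

$$\mathbf y=A\mathbf h+\mathbf n,\qquad \mathbf n\sim\mathcal N(0,\Sigma),\quad \Sigma\succ0, \tag{1}$$

with independent noise. The true CME is $\hat{\mathbf h}=\mathrm E[\mathbf h\mid\mathbf y]$.

Complex models are covered by stacking real and imaginary parts. Circularly symmetric complex GMMs are then special real GMMs, so all our lower bounds apply to them.

### A. Blockwise Observations

Except in Theorem 2, we assume

$$A=I_L\otimes A_0,\qquad \Sigma=I_L\otimes\Sigma_0, \tag{2}$$

where $A_0$ has any rank $m\ge1$. Factor $\Sigma_0^{-1/2}A_0=UB$, where $U$ has orthonormal columns and $B\in\mathbb R^{m\times n}$ has full row rank. Applying $U^{\mathrm T}\Sigma_0^{-1/2}$ to each observed block does not change the CME of any prior. Thus we may assume

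$$y_t=x_t+z_t,\qquad x_t=Bh_t,\qquad z_t\sim\mathcal N(0,I_m)\ \text{i.i.d.} \tag{3}$$

We put $d=mL$, denote the density of $\mathbf y$ by $p$, and let $\bar{\mathsf H}=\lim_L\mathsf H(\mathbf y)/L$, which is finite.

### B. Instances

The three signal models of [1] lead to (2). In the single-input multiple-output (SIMO) model, $t$ indexes the receive antennas and $A_0=I$. In the multiple-input multiple-output model, $h_t$ is the $t$th row of the channel matrix and $A_0$ is the transposed pilot matrix. In the wideband model with a periodic pilot pattern, $h_t$ comprises one period and $A_0$ selects the pilot positions.

## III. Gaussian Mixture Models in the Literature

### A. Gaussian Mixture Models

A GMM is a law $Q=\sum_{k=1}^K\pi_k\mathcal N(\boldsymbol\mu_k,C_k)$ with $\pi_k>0$. Used as a prior in (1), it gives the observation density $q=\sum_k\pi_kq_k$, where $q_k$ is Gaussian with mean $A\boldsymbol\mu_k$ and covariance $S_k=AC_kA^{\mathrm T}+\Sigma$. Its CME is

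$$\hat{\mathbf h}_Q(\mathbf y)=\sum_{k=1}^K\frac{\pi_kq_k(\mathbf y)}{q(\mathbf y)}\Big(\boldsymbol\mu_k+C_kA^{\mathrm T}S_k^{-1}(\mathbf y-A\boldsymbol\mu_k)\Big). \tag{4}$$

The weights in (4) are called responsibilities.

In the model (3), a GMM for $\mathbf h$ induces one for $\mathbf x$, and every GMM for $\mathbf x$ arises in this way. The possible densities $q$ are exactly the Gaussian mixtures with all $S_k\succeq I$. The CMEs of $\mathbf x$ satisfy Tweedie's formula

$$\hat{\mathbf x}_Q=\mathbf y+\nabla\log q(\mathbf y),\qquad \hat{\mathbf x}=\mathbf y+\nabla\log p(\mathbf y). \tag{5}$$

### B. Related Work

The optimality statements in [1], [4] give no bound on $K$. The MSE bounds of [5] assume that the true prior is a GMM. In [6], a sparse prior is written as a GMM with one component per support, which yields a sufficient number of components.

Quantitative approximation results mostly concern densities. Li and Barron [7] obtain a relative entropy error of order $1/K$, with a constant that can grow exponentially in the dimension. Ma, Wu, and Yang [8] find sharp orders for scalar location mixtures. Barletta and Dytso [9] bound the Fisher information of $K$-component location mixtures in any dimension. The lower bounds in [8], [9] rely on a fixed component covariance and do not apply to (4).

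Our constructions use random coding in the manner of Wyner's common information [10] and channel resolvability [11], [12]. The link between mixture likelihoods and rate-distortion theory is known, see [13]. Verdú [14] expresses relative entropy as the integral of the excess MSE over the SNR, which extends the I-MMSE relation [15]. Lemma 1 adds a one-sided remainder to this identity, so that conclusions can be drawn at a single SNR.

Lemma 2 uses the known principle that small relative Fisher information to a mixture of log-Sobolev laws implies closeness to a reweighted mixture, see [16]. We add a tilt that removes any bound on the covariances. In Lemma 5 and Appendix C, we reduce covariances by a weak Gaussian side observation, an idea from [17], [18]. To our knowledge, the critical rate of (4) has not been determined before.

## IV. Main Part

### A. Performance at a Given Rate

For $R>0$, let $\mathcal G_L(R)$ be the set of GMMs on $L$ blocks with at most $e^{LR}$ components. The least excess MSE per block is

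$$\mathcal E(R)=\lim_{L\to\infty}\frac1L\inf_{Q\in\mathcal G_L(R)}\mathrm E\|\hat{\mathbf h}_Q-\hat{\mathbf h}\|^2. \tag{6}$$

By orthogonality, the expectation is the MSE of (4) minus the MMSE. The least cross-entropy and the least relative entropy per block are

$$\Lambda(R)=\lim_{L\to\infty}\frac1L\inf_{Q\in\mathcal G_L(R)}\mathrm E[-\log q(\mathbf y)],\qquad \Delta(R)=\Lambda(R)-\bar{\mathsf H}. \tag{7}$$

The product of two GMMs on adjacent segments is a GMM. The numbers of components multiply, while the MSEs and the cross-entropies add. Hence the optimal MSE and cross-entropy are subadditive in $L$, as is the MMSE, and the limits exist. Using different rates on the two segments shows that $\mathcal E$ and $\Lambda$ are convex. They are also finite and nonincreasing, and hence continuous on $(0,\infty)$.

### B. The Critical Rate

A *Gaussian representation* of $x$ is a random array $u=(\mu_t,C_{tt'})_{t,t'\in\mathbb Z}$ such that $(u,x)$ is jointly stationary and, given $u$, the process $x$ is Gaussian with means $\mu_t$ and covariances $C_{tt'}$. The noise is independent of $(u,x)$. A representation always exists, since we may take $\mu=x$ and $C=0$.

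With $C^{L}=(C_{tt'})_{1\le t,t'\le L}$, the information rate of $u$ is

$$\bar{\mathsf I}(u)=\lim_{L\to\infty}\frac{\mathsf I(u;\mathbf y)}L=\bar{\mathsf H}-\lim_{L\to\infty}\frac1{2L}\mathrm E\log\det\big(2\pi e(I+C^L)\big). \tag{8}$$

The last limit exists by subadditivity. If $x$ is ergodic, define

$$R^\star=\inf\{\bar{\mathsf I}(u): u\text{ is a Gaussian representation of }x\}. \tag{9}$$

Otherwise, let $R^\star$ be the essential supremum of (9) over the ergodic components of $x$.

**Theorem 1.** *Consider the model (2) with any stationary channel of finite power. For every $R>0$,*

$$\mathcal E(R)=0\iff\Delta(R)=0\iff R\ge R^\star, \tag{10}$$

*and*

$$\mathcal E(R)\ge\frac{4\,\Delta(R)^2}{25\,\|B\|^2\,\mathrm E\|y_1\|^2}. \tag{11}$$

*For ergodic $x$, the infimum in (9) is attained. For i.i.d. $x$,*

$$R^\star=\min\{\mathsf I(u;y_1): x_1\text{ is Gaussian given }u\}. \tag{12}$$

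The proof is in Appendix B.

### C. One Mixture for All Observation Matrices

The GMM in Theorem 1 may depend on $A_0$ and $\Sigma_0$. We now require it to be chosen in advance, and we drop the structure (2). Let $R^\star(s)$ be the critical rate for $B=\sqrt s\,I_n$, and put $R_\infty=\sup_{s>0}R^\star(s)\in[0,\infty]$.

**Theorem 2.** *Let $h$ be ergodic. If $R>R_\infty$, there are $Q_L\in\mathcal G_L(R)$ such that, for every $c<\infty$,*

$$\lim_{L\to\infty}\ \sup_{A,\Sigma:\ \|\Sigma^{-1/2}A\|\le c}\ \frac1L\,\mathrm E\|\hat{\mathbf h}_{Q_L}-\hat{\mathbf h}\|^2=0. \tag{13}$$

*The supremum includes dense and noninvertible matrices with any number of rows. If $0<R<R_\infty$, no such sequence exists.*

The proof is in Appendix C.

### D. Below the Critical Rate

Introduce an SNR parameter by $y_t=\sqrt s\,x_t+z_t$, and write $\Lambda(R,s)$ for the corresponding function (7). We call $Q_L\in\mathcal G_L(R)$ *likelihood-optimal at $s$* if its cross-entropy per block tends to $\Lambda(R,s)$. This is the population version of maximum likelihood fitting to noisy observations, with an optimization error of $o(L)$ allowed.

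**Theorem 3.** *Let $x$ be stationary and $R>0$. The function $s\mapsto\Lambda(R,s)$ is differentiable outside a countable set. At every point of differentiability, every likelihood-optimal sequence satisfies*

$$\lim_{L\to\infty}\frac1L\mathrm E\|\mathbf x-\hat{\mathbf x}_{Q_L}\|^2=2\,\frac{\partial\Lambda(R,s)}{\partial s}. \tag{14}$$

*For i.i.d. $x$,*

$$\Lambda(R,s)=\inf\big\{\mathsf I(u;y_1)-\mathrm E\log\mathcal N(y_1;\mu,S):\ \mathsf I(u;y_1)\le R\big\}, \tag{15}$$

*where $u=(\mu,S)$ ranges over all random pairs with $S\succeq I_m$ that are jointly distributed with $y_1$.*

In the SIMO model with white noise, (14) is the channel MSE up to a known scale factor. At the low end of the range of rates, no training method improves on the linear MMSE (LMMSE) estimator, which is (4) with $K=1$.

**Theorem 4.** *Let $h$ be i.i.d. and let $A_0$ have full column rank. If $Q_L$ has $e^{o(L)}$ components, then $\liminf_L\frac1L\mathrm E\|\mathbf h-\hat{\mathbf h}_{Q_L}\|^2$ is at least the MSE of the LMMSE estimate of $h_1$ from $y_1$.*

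These two theorems are proved in Appendices D and E.

### E. Discussion of the Theorems

By (10), training for the MSE has the same critical rate as training for the likelihood of the observations. For i.i.d. channels, (12) shows that dense covariance matrices do not lower this rate either.

The critical rate depends only on the law of $x=Bh$. The part of the channel in the kernel of $B$ costs just a factor $O(L)$ in the number of components, at any fixed accuracy. The construction behind this statement is tailored to $B$ and uses large means in the kernel. The construction for Theorem 2 is independent of the observation matrix.

A positive $R^\star$ limits the evaluation of (4) component by component, as done in [1]. It does not make the estimation problem itself hard. By subadditivity, products of GMMs on segments of fixed length come arbitrarily close to (6). Such a product has exponentially many components but can be evaluated in time linear in $L$.

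We do not determine $\mathcal E(R)$ exactly for $R<R^\star$, since Theorem 3 concerns likelihood-optimal mixtures only. We also do not analyze finite training sets or the convergence of the expectation-maximization algorithm.

## V. Critical Rates of Channel Models

The minimization in (9) can be solved for two broad classes, both of which allow memory.

**Corollary 1.** *Let $x$ be ergodic.*

1. *If $x=a+g$, where $a$ is bounded and stationary and $g$ is an independent stationary Gaussian process, possibly zero, then $R^\star=\lim_L\mathsf I(\mathbf a;\mathbf y)/L$.*
2. *If $x_t=V_t^{1/2}g_t$, where $V$ is a stationary process of nonnegative diagonal matrices and $g$ is independent standard white Gaussian noise, then $R^\star=\lim_L\mathsf I(V_1,\dots,V_L;\mathbf y)/L$.*

*Proof.* In each case, the stated description is a Gaussian representation. We show that no other representation $(\mu,C)$ has a larger expected log-determinant in (8).

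1) Let $C_g$ be the covariance of $\mathbf g$. For every $\xi\in\mathbb R^d$, there is a constant $c$ such that, for all $\lambda>0$,

$$\mathrm E\exp\big(\lambda\xi^{\mathrm T}\boldsymbol\mu+\tfrac{\lambda^2}2\xi^{\mathrm T}C^L\xi\big)=\mathrm Ee^{\lambda\xi^{\mathrm T}\mathbf x}\le\exp\big(c\lambda+\tfrac{\lambda^2}2\xi^{\mathrm T}C_g\xi\big).$$

Divide by the right side and let $\lambda\to\infty$. Fatou's lemma gives $\xi^{\mathrm T}C^L\xi\le\xi^{\mathrm T}C_g\xi$ almost surely. Taking all rational $\xi$ yields $C^L\preceq C_g$.

2) Fix one coordinate of $x_t$. Let $v$ be its entry of $V_t$, and let $\nu$ and $c$ be its conditional mean and variance in the other representation. Equating characteristic functions at $\sqrt{2\lambda}$ gives

$$\mathrm Ee^{-\lambda v}=\mathrm E[\cos(\sqrt{2\lambda}\,\nu)e^{-\lambda c}]\le\mathrm Ee^{-\lambda c}.$$

Since $\log(1+c)=\int_0^\infty(1-e^{-\lambda c})e^{-\lambda}\,d\lambda/\lambda$, we obtain $\mathrm E\log(1+c)\le\mathrm E\log(1+v)$. Hadamard's inequality then gives $\mathrm E\log\det(I+C^L)\le\sum_{t=1}^L\mathrm E\log\det(I+V_t)$. ∎

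### A. The 3GPP Model

In the SIMO version of the 3GPP model in [1], the channel along a uniform linear array is Gaussian given the angles and path gains. It is then stationary and has a spectral density, so it is ergodic. Every ergodic component is thus Gaussian and has a deterministic representation. Therefore $R^\star=0$ at every SNR, which is consistent with the moderate values of $K$ that work well in [1].

### B. Sparse Channels

Let $A_0=I$ and let the noise be white. Suppose that the blocks are independent, and that each is standard Gaussian with probability $\rho\in(0,1)$ and zero otherwise. Orthogonal maps preserve GMMs and white noise, so the sparsity may also hold in a transform domain, such as the angular domain.

By Corollary 1, $R^\star$ is the mutual information between the activity indicator and $y_1$, which is positive at every SNR. Letting the SNR grow gives

$$R_\infty=-\rho\log\rho-(1-\rho)\log(1-\rho).$$

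Hence one component per typical support is optimal to first order in the exponent if the GMM must serve all SNRs. For a sense of scale, $\rho=0.1$ and $L=128$ give $e^{LR_\infty}\approx10^{18}$. By Theorem 4, polynomially many components gain nothing from the sparsity as $L\to\infty$.

### C. Bounded Channels

For a bounded ergodic channel, $R^\star=\lim_L\mathsf I(\mathbf x;\mathbf y)/L$. Free covariance matrices then give the same exponent as point masses. If the entries are i.i.d. and uniform on an interval, then $R_\infty=\infty$, so no finite rate serves all SNRs.

## VI. Conclusion and Outlook

The number of components that the GMM estimator needs is governed by the information required to make the observed channel conditionally Gaussian. This quantity vanishes for the conditionally Gaussian model on which the estimator was first tested, and it is positive for standard sparse models. Two questions remain open: the exact value of $\mathcal E(R)$ below the critical rate, and the critical rate for one prescribed sequence of dense observation matrices.

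## Appendix A: Known Results Used in the Proofs

**(K1) Gaussian inequalities** [19], [20]. If $g$ is a Gaussian density with covariance $\preceq I/\eta$ and $f$ is a density, then

$$\tfrac\eta2W_2^2(f,g)\le D(f\|g)\le\tfrac1{2\eta}\mathrm E_f\|\nabla\log(f/g)\|^2.$$

Here $W_2$ is the quadratic Wasserstein distance, and $f$ is smooth and positive in the second inequality.

**(K2) I-MMSE** [15]. If $\mathrm E\|\mathbf x\|^2<\infty$, then $\frac{d}{ds}\mathsf H(\sqrt s\,\mathbf x+\mathbf z)=\frac12\operatorname{mmse}(s)$. Here $\operatorname{mmse}(s)$ is the MMSE of $\mathbf x$, which is nonincreasing in $s$.

**(K3) Ergodic theorems** [21], [22]. If $x$ in (3) is ergodic, then so is $y$, and $-\frac1L\log p(\mathbf y)\to\bar{\mathsf H}$ almost surely. A nonnegative, integrable, stationary subadditive sequence, divided by $L$, converges almost surely and in mean to a shift-invariant limit. This applies to $\log\det(I+C^L)$ by Fischer's inequality, which bounds the determinant of a positive definite matrix by the product of those of its diagonal blocks.

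**(K4) Soft covering** [12]. If $v_1,\dots,v_K$ are independent copies of $v$, then for every $a$,

$$\mathrm E\,\mathrm{TV}\Big(P_w,\frac1K\sum_kP_{w|v=v_k}\Big)\le\Pr(\imath(v;w)>a)+\tfrac12\sqrt{e^a/K}.$$

**(K5) Marton's coupling** [23]. A law $P'$ and a product law $P^{\otimes L}$ on a Polish space can be coupled so that the expected fraction of differing coordinates is at most $\sqrt{D(P'\|P^{\otimes L})/(2L)}$.

We also use that $\|\mathbf x\|^2/L$ is uniformly integrable in $L$ for every stationary process of finite power.

## Appendix B: Proof of Theorem 1

The proof follows five lemmas. The first two relate MSE and likelihood, and they hold for every random vector $\mathbf x\in\mathbb R^d$ with finite second moment.

For the observation $\sqrt s\,\mathbf x+\mathbf z$, let $q^{(s)}$ be the density induced by a GMM $Q$, let $\Lambda_Q(s)$ be its cross-entropy, and let $e_Q(s)=\mathrm E\|\mathbf x-\hat{\mathbf x}_Q\|^2$. We abbreviate $e_Q=e_Q(1)$.

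**Lemma 1.** *For all $s,s'>0$,*

$$\Lambda_Q(s')\le\Lambda_Q(s)+\frac{s'-s}2\,e_Q(s)+\frac{(\sqrt{s'}-\sqrt s)^2}{2\sqrt s}\sqrt{d\,e_Q(s)}. \tag{16}$$

*Consequently, for $0<\varepsilon<1$,*

$$e_Q\le\operatorname{mmse}(1-\varepsilon)+\frac2\varepsilon D(p\|q)+\varepsilon\sqrt{d\,e_Q}. \tag{17}$$

*Proof.* Given $(\mathbf x,\mathbf z)$, draw $\mathbf x'$ from the posterior that $Q$ assigns to $\mathbf y=\sqrt s\,\mathbf x+\mathbf z$, and put $\boldsymbol\delta=\mathbf x-\mathbf x'$. By Bayes' rule,

$$\frac{q^{(s')}(\sqrt{s'}\mathbf x+\mathbf z)}{q^{(s)}(\sqrt s\,\mathbf x+\mathbf z)}=\mathrm E\Big[e^{-\frac12\|\sqrt{s'}\boldsymbol\delta+\mathbf z\|^2+\frac12\|\sqrt s\boldsymbol\delta+\mathbf z\|^2}\,\Big|\,\mathbf x,\mathbf z\Big].$$

Jensen's inequality gives

$$\Lambda_Q(s')-\Lambda_Q(s)\le\tfrac{s'-s}2\,\mathrm E\|\boldsymbol\delta\|^2+(\sqrt{s'}-\sqrt s)\,\mathrm E[\mathbf z^{\mathrm T}\boldsymbol\delta].$$

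Let $V=\mathrm E\|\mathbf x'-\hat{\mathbf x}_Q\|^2$, so that $\mathrm E\|\boldsymbol\delta\|^2=e_Q(s)+V$. The Jacobian of $\hat{\mathbf x}_Q$ is $\sqrt s$ times the posterior covariance. By (4), it grows at most quadratically in $\mathbf y$. Gaussian integration by parts therefore yields

$$\mathrm E[\mathbf z^{\mathrm T}\boldsymbol\delta]=-\mathrm E[\mathbf z^{\mathrm T}\hat{\mathbf x}_Q]=-\sqrt s\,V.$$

The upper bound thus equals $\frac{s'-s}2e_Q(s)+\frac12(\sqrt{s'}-\sqrt s)^2V$. Moreover,

$$\sqrt s\,V=\mathrm E[\mathbf z^{\mathrm T}(\hat{\mathbf x}_Q-\mathbf x)]\le\sqrt{d\,e_Q(s)}, \tag{18}$$

which proves (16).

For (17), take $s=1$ and $s'=1-\varepsilon$. Cross-entropy is at least entropy, so (K2) gives

$$\Lambda_Q(1)-\Lambda_Q(1-\varepsilon)\le D(p\|q)+\tfrac\varepsilon2\operatorname{mmse}(1-\varepsilon).$$

Insert this in (16) and use $1-\sqrt{1-\varepsilon}\le\varepsilon$. ∎

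From now on, $J$ denotes a label drawn from the responsibilities at the true observation, that is, $\Pr(J=k\mid\mathbf x,\mathbf y)=\pi_kq_k(\mathbf y)/q(\mathbf y)$. Put $\alpha_k=\Pr(J=k)$. The density of $\mathbf y$ given $J=k$ is

$$p_k=\frac{\pi_k}{\alpha_k}\,q_k\,\frac pq. \tag{19}$$

It follows that

$$D(p\|q)=D(\alpha\|\pi)+\mathrm E\,D(p_J\|q_J). \tag{20}$$

**Lemma 2.** *If $Q$ has $K$ components, then*

$$\inf_{Q'}D(p\|q')\le\frac52\sqrt{\mathrm E\|\mathbf y\|^2\;\mathrm E\|\hat{\mathbf x}_Q-\hat{\mathbf x}\|^2},$$

*where the infimum is over all GMMs with at most $K$ components.*

*Proof.* Put $X=\mathrm E\|\hat{\mathbf x}_Q-\hat{\mathbf x}\|^2$ and $Y=\mathrm E\|\mathbf y\|^2\ge d$. For $\eta>0$, let $g_k$ be the Gaussian density proportional to $q_k(\mathbf y)e^{-\eta\|\mathbf y\|^2/2}$. Its covariance satisfies

$$T_k=(S_k^{-1}+\eta I)^{-1},\qquad \frac{I}{1+\eta}\preceq T_k\preceq\frac I\eta. \tag{21}$$

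By (5) and (19), we have $\nabla\log(p_k/g_k)=\hat{\mathbf x}-\hat{\mathbf x}_Q+\eta\mathbf y$ for every $k$. Hence (K1) gives

$$\sum_k\alpha_kD(p_k\|g_k)\le\frac{(\sqrt X+\eta\sqrt Y)^2}{2\eta}.$$

Let $q_k'$ have the mean of $g_k$ and the admissible covariance $(1+\eta)T_k\succeq I$. Then $q_k'\ge(1+\eta)^{-d/2}g_k$ pointwise. By joint convexity of relative entropy, $q'=\sum_k\alpha_kq_k'$ satisfies

$$D(p\|q')\le\frac{(\sqrt X+\eta\sqrt Y)^2}{2\eta}+\frac{\eta Y}2.$$

Choose $\eta=\sqrt{X/Y}$, or let $\eta\to0$ if $X=0$. ∎

The next two lemmas construct mixtures.

**Lemma 3.** *For each $L$, let $u$ be jointly distributed with $\mathbf y$, with $\mathsf I(u;\mathbf y)<\infty$. Let $u$ determine a Gaussian density $g_u$ with covariance $\succeq I$. If*

$$\Pr\big(\imath(u;\mathbf y)\le La,\ -\log g_u(\mathbf y)\le Lb\big)\to1, \tag{22}$$

*then $\Lambda(R)\le a+b$ for every $R>a$.*

*Proof.* Condition (22) forces $a,b\ge0$, because $\mathrm Ee^{-\imath}\le1$ and $g_u\le1$. Let $\beta(\mathbf y)$ be the conditional probability of the event in (22), so that $\beta\to1$ in probability.

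Fix $a'\in(a,R)$ and draw $M=\lceil e^{La'}\rceil$ independent copies $u_j$ of $u$, independently of $\mathbf y$. By a change of measure, each pair $(u_j,\mathbf y)$ satisfies both inequalities with conditional probability at least $e^{-La}\beta(\mathbf y)$. The probability that no pair does is at most $\mathrm E\exp(-Me^{-La}\beta(\mathbf y))$, which tends to zero.

Fix $u_1,\dots,u_M$ for which this failure probability tends to zero, and set

$$q=\frac12\gamma+\frac1{2M}\sum_jg_{u_j}.$$

On success, $-\log q(\mathbf y)\le\log(2M)+Lb$. On failure, we use $-\log q(\mathbf y)\le\log2-\log\gamma(\mathbf y)$, which contributes $o(L)$ by uniform integrability. Thus $\Lambda(R)\le a'+b$. Let $a'\downarrow a$. ∎

**Lemma 4.** *Let $x$ be ergodic and $\varepsilon>0$. There is a Gaussian representation $u$ such that (22) holds with $g_u=\mathcal N(\boldsymbol\mu,I+C^L)$ and with numbers satisfying $a\le R^\star+2\varepsilon$ and $a+b=\bar{\mathsf H}+3\varepsilon$.*

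*Proof.* Start from a representation with $\bar{\mathsf I}(u)\le R^\star+\varepsilon$. By (K3), the sequence $\frac1{2L}\log\det(2\pi e(I+C^L))$ has an invariant limit $\lambda$, and $\bar{\mathsf I}(u)=\bar{\mathsf H}-\mathrm E\lambda$. Choose $\lambda_0\ge\mathrm E\lambda$ such that the event $\{\lambda_0\le\lambda\le\lambda_0+\varepsilon\}$ has positive probability, and condition on it.

The event is invariant and determined by $u$. Hence the pair $(u,x)$ remains stationary, and the law of $x$ given $u$ is unchanged. The new law of $x$ is stationary and absolutely continuous with respect to the original ergodic law, so the two laws coincide. We have thus obtained another representation of $x$.

The quadratic form in $-2\log g_u(\mathbf y)$ has a $\chi^2_d$ distribution. Therefore $-\frac1L\log g_u(\mathbf y)\to\lambda$ in probability. By (K3), $\frac1L\imath(u;\mathbf y)\to\bar{\mathsf H}-\lambda$ in probability. Take $a=\bar{\mathsf H}-\lambda_0+\varepsilon$ and $b=\lambda_0+2\varepsilon$. ∎

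The last lemma turns approximate finite mixtures into an exact stationary representation.

**Lemma 5.** *Suppose that, along a sequence $L\to\infty$, there are GMMs with $\log K\le LR+o(L)$ and $D(p\|q)=o(L)$. Then $x$ has a Gaussian representation with $\bar{\mathsf I}(u)\le R$.*

*Proof. Step 1: bounding the covariances.* Choose $\eta=\eta_L\to0$ so slowly that $D(p\|q)/\eta=o(L)$. Let $\mathbf w=\sqrt\eta\,\mathbf y+\mathbf z'$ with independent standard Gaussian noise $\mathbf z'$, and put $v=(J,\mathbf w)$. Then

$$\mathsf I(v;\mathbf y)\le\log K+\tfrac\eta2\mathrm E\|\mathbf y\|^2\le LR+o(L).$$

Let $p_v$ be the true density of $\mathbf y$ given $v$. Let $g_v$ be the posterior density obtained from the prior $q_J$ and the observation $\mathbf w$. It is Gaussian, with some mean $\boldsymbol\nu$ and with covariance $T=T_J$ from (21). The chain rule and (20) give

$$\mathrm E\,D(p_v\|g_v)\le\mathrm E\,D(p_J\|q_J)\le D(p\|q).$$

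By (K1), applied conditionally on $v$, there is a vector $\tilde{\mathbf y}$ with conditional density $g_v$ such that

$$\mathrm E\|\mathbf y-\tilde{\mathbf y}\|^2\le\tfrac2\eta D(p\|q)=o(L). \tag{23}$$

In particular, $\mathrm E\|\boldsymbol\nu\|^2+\mathrm E\operatorname{tr}T=O(L)$.

Since $T^{-1}\preceq(1+\eta)I$, the triangle inequality and (23) give $\mathrm E\|T^{-1/2}(\mathbf y-\boldsymbol\nu)\|^2\le d+o(L)$. Together with $\mathsf H(\mathbf y\mid v)\le\mathrm E[-\log g_v(\mathbf y)]$, this yields

$$L\bar{\mathsf H}-\tfrac12\mathrm E\log\det(2\pi eT)\le LR+o(L). \tag{24}$$

*Step 2: a stationary limit.* Extend $\boldsymbol\nu$ by zeros and $T$ by the identity to all block indices in $\mathbb Z$. Let $\tau$ be independent and uniform on $\{1,\dots,L\}$, and consider the array

$$(\nu_{\tau+t},\,T_{\tau+t,\tau+t'})_{t,t'\in\mathbb Z}.$$

Each entry has a first moment bounded in $L$, so the laws are tight in the product topology. Pass to a weakly convergent subsequence. A shift changes the law by at most $1/L$ in total variation, so the limit is stationary. By (21), the limit has the form $(\mu,I+C)$, where all finite sections of $C$ are positive semidefinite.

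Fix $\ell$. The window $\tau+1,\dots,\tau+\ell$ lies in $\{1,\dots,L\}$ with probability tending to one. By (23) and stationarity, the restriction of $\tilde{\mathbf y}$ to this window converges in law to $y^\ell=(y_1,\dots,y_\ell)$. Taking characteristic functions gives

$$\mathrm E\exp\big(i\xi^{\mathrm T}\mu^\ell-\tfrac12\xi^{\mathrm T}(I+C^\ell)\xi\big)=\mathrm Ee^{i\xi^{\mathrm T}y^\ell}=e^{-\|\xi\|^2/2}\,\mathrm Ee^{i\xi^{\mathrm T}x^\ell}.$$

A process that is conditionally Gaussian with parameters $u=(\mu,C)$ therefore has the law of $x$. Thus $u$ is a Gaussian representation.

*Step 3: its rate.* Let $T[j]$ be the principal submatrix of the extended $T$ on the blocks $j+1,\dots,j+\ell$. Apply Fischer's inequality for each of the $\ell$ partitions of $\mathbb Z$ into intervals of length $\ell$, and add the results:

$$\ell\log\det T\le\sum_{j=1-\ell}^{L}\log\det T[j].$$

Each term lies between $-m\ell\log(1+\eta)$ and $m\ell\log(1+\operatorname{tr}T[j])$. Hence the terms with $j\le0$ contribute $O(\log L)$ in expectation. Also, $\log\det T[\tau]$ is uniformly integrable, because $\mathrm E\operatorname{tr}T[\tau]$ is bounded. Weak convergence now gives

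$$\limsup_L\tfrac1L\mathrm E\log\det T\le\tfrac1\ell\mathrm E\log\det(I+C^\ell).$$

Insert this in (24) and let $\ell\to\infty$. ∎

**Proof of Theorem 1.**

*1) The likelihood threshold for ergodic $x$.* Lemmas 3 and 4 give $\Delta(R)=0$ for $R>R^\star$. Continuity extends this to $R=R^\star$ if $R^\star>0$. Conversely, $\Delta(R)=0$ implies $R\ge R^\star$ by Lemma 5.

To see that (9) is attained, choose $L_j\to\infty$ and mixtures in $\mathcal G_{L_j}(R^\star+1/j)$ with $D(p\|q)\le L_j/j$. Then apply Lemma 5 with $R=R^\star$.

If $x$ is i.i.d., Fischer's inequality gives $\bar{\mathsf I}(u)\ge\mathsf I(\mu_1,C_{11};y_1)$ for every representation. Conversely, independent copies of a representation of $x_1$ form a representation of $x$ with the same information per block. This proves (12).

*2) The likelihood threshold for general $x$.* Let $\theta$ index the ergodic components, almost all of which have finite power. By subadditivity, $\Lambda_\theta(R)$ is the infimum of the cross-entropy per block over all lengths $\ell$ and all $Q\in\mathcal G_\ell(R)$. By continuity of the cross-entropy in the parameters, rational parameters suffice. In particular, $\Lambda_\theta(R)$ is measurable in $\theta$. Cross-entropy is linear in the true law, so $\Lambda(R)\ge\mathrm E\Lambda_\theta(R)$.

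For the reverse inequality, fix $R'\in(0,R)$. Enumerate the rational mixtures in $\bigcup_\ell\mathcal G_\ell(R')$, and let $c_i(\theta)$ be the cross-entropy per block of the $i$th one. Extend each of the first $j$ observation densities to length $L$ by taking products, using $\gamma$ on leftover blocks, and average these $j$ densities. For large $L$, the average has at most $e^{LR}$ components. Its cross-entropy under $\theta$ is at most $L\min_{i\le j}c_i(\theta)$ plus an integrable term that is independent of $L$. Letting $L\to\infty$, then $j\to\infty$, and then $R'\uparrow R$ proves

$$\Lambda(R)=\mathrm E\Lambda_\theta(R).$$

Every $R^\star_\theta$ is finite, so part 1 gives $\bar{\mathsf H}\le\lim_{R\to\infty}\mathrm E\Lambda_\theta(R)=\mathrm E\bar{\mathsf H}_\theta$. Concavity of entropy gives the opposite inequality. Thus $\Delta(R)=\mathrm E\Delta_\theta(R)$, which vanishes exactly when $R\ge\operatorname{ess\,sup}R^\star_\theta$.

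*3) The converse for the MSE.* We have $\|\hat{\mathbf x}_Q-\hat{\mathbf x}\|\le\|B\|\,\|\hat{\mathbf h}_Q-\hat{\mathbf h}\|$. Lemma 2 therefore yields (11). In particular, $\mathcal E(R)=0$ implies $\Delta(R)=0$.

*4) Estimating the observed part.* By continuity, it remains to show $\mathcal E(R)=0$ for $R>R^\star$. Fix $R'\in(R^\star,R)$ and $\varepsilon>0$. Take mixtures in $\mathcal G_L(R')$ with $D(p\|q)=o(L)$, and multiply every $S_k$ by $1+\eta$, where $0<\eta<1$. The new mixtures satisfy

$$S_k\succeq(1+\eta)I,\qquad D(p\|q)\le d\eta/2+o(L).$$

Let $\psi(s)=\lim_L\operatorname{mmse}(s)/L$. By subadditivity, $\psi(s)$ is the infimum of the MSE per block over all lengths and all bounded continuous estimators. Each such MSE is continuous in $s$, so $\psi$ is upper semicontinuous.

Apply (17) with parameter $\sqrt\eta$. It shows that $\bar e=\limsup_Le_Q/L$ is finite and that

$$\bar e\le\psi(1-\sqrt\eta)+m\sqrt\eta+\sqrt{\eta\,m\,\bar e}.$$

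We can therefore fix $\eta$ so small that, for all large $L$,

$$\mathrm E\|\hat{\mathbf x}_Q-\hat{\mathbf x}\|^2\le\varepsilon L. \tag{25}$$

*5) Estimating the unobserved part.* Write $h_t=B^\dagger x_t+r_t$, where $B^\dagger$ is the pseudoinverse and $r_t\in\ker B$. The two terms are orthogonal. Put $\kappa=\eta/(1+\eta)$.

The translates of $e^{-\kappa\|\cdot\|^2/2}$ span a dense subspace of $L^2(P)$ for every probability law $P$ on a Euclidean space. Indeed, if $f$ is orthogonal to all of them, then the convolution of the finite measure $f\,dP$ with a Gaussian vanishes. Taking Fourier transforms gives $f=0$.

Together with martingale convergence, this yields numbers $\ell$ and $M$, centers $a_j$, and vectors $c_j\in\ker B$, all independent of $L$, such that

$$\phi_{jt}=e^{-\frac\kappa2\|(y_{t-\ell},\dots,y_{t+\ell})-a_j\|^2},\qquad F_t=\sum_{j=1}^Mc_j\phi_{jt}$$

satisfy $\mathrm E\|F_t-\mathrm E[r_t\mid(y_i)_{i\in\mathbb Z}]\|^2\le\varepsilon$. For $\ell<t\le L-\ell$, the vector $F_t$ is a function of $\mathbf y$, and Jensen's inequality gives $\mathrm E\|F_t-\mathrm E[r_t\mid\mathbf y]\|^2\le\varepsilon$. Below, sums run over these $t$, and we set $F_t=0$ on the other $2\ell$ blocks.

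Let $\Phi=\sum_{j,t}\phi_{jt}$. For $\zeta>0$, consider the density proportional to $q(1+\zeta\Phi)$. Each product $q_k\phi_{jt}$ is a multiple of a Gaussian density whose inverse covariance is at most $S_k^{-1}+\kappa I\preceq I$. The new density is thus an admissible mixture. It has at most $e^{LR'}(1+ML)\le e^{LR}$ components for large $L$.

We lift it to a GMM $Q_\zeta$ for $\mathbf h$ by making $\mathbf r$ deterministic in each component. In the components $q_k$, we set $\mathbf r=0$. In the components $q_k\phi_{jt}$, we set $r_t=c_j/\zeta$ and all other blocks of $\mathbf r$ to zero. By (5),

$$\hat{\mathbf h}_{Q_\zeta}=(I_L\otimes B^\dagger)\big(\hat{\mathbf x}_Q+\nabla\log(1+\zeta\Phi)\big)+\frac{\mathbf F}{1+\zeta\Phi}.$$

For fixed $L$, the functions $\Phi$, $\nabla\Phi$, and $\mathbf F$ are bounded. As $\zeta\to0$, the estimator therefore converges uniformly to $(I_L\otimes B^\dagger)\hat{\mathbf x}_Q+\mathbf F$. By (25), the excess MSE of this limit is at most

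$$(\|B^\dagger\|^2+1)\varepsilon L+2\ell\,\mathrm E\|r_1\|^2.$$

Since $\varepsilon$ was arbitrary, $\mathcal E(R)=0$. ∎

## Appendix C: Proof of Theorem 2

If $0<R<R_\infty$, then $R<R^\star(s)$ for some $s$. Theorem 1 then excludes (13) already for $A=I$ and $\Sigma=I/s$.

Now let $R>R_\infty$ and fix $s>0$. We construct mixtures that satisfy (13) for $c^2=s/2$. A diagonal argument along $s=1,2,\dots$ then gives one sequence for all $c$.

*1) A mixture with bounded parameters.* Let $\mathbf w=\mathbf h+\mathbf z/\sqrt s$ with standard Gaussian $\mathbf z$. By Lemma 4, there are a Gaussian representation $u$ of $h$ and a number $a<R$ such that $\Pr(\imath(u;\mathbf w)\le La)\to1$.

Put $\mathbf w'=\sqrt\eta\,\mathbf h+\mathbf z'$ with fresh standard Gaussian noise, and let $v=(u,\mathbf w')$. Given $v$, the vector $\mathbf h$ is Gaussian with covariance $\preceq I/\eta$. Writing $f$ for conditional densities, we have

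$$\imath(v;\mathbf w)-\imath(u;\mathbf w)=\log\frac{f(\mathbf w'|\mathbf w,u)}{f(\mathbf w'|\mathbf h)}+\log\frac{\gamma(\mathbf w')}{f(\mathbf w'|u)}+\log\frac{f(\mathbf w'|\mathbf h)}{\gamma(\mathbf w')}.$$

The first two ratios have expectation one. Their logarithms are thus at most $\sqrt L$ with probability tending to one. The last term equals $\frac\eta2\|\mathbf h\|^2+\sqrt\eta\,\mathbf h^{\mathrm T}\mathbf z'$. Divided by $L$, it tends to $\frac\eta2\mathrm E\|h_1\|^2$ in probability by the ergodic theorem. For a small fixed $\eta$, we conclude that $\Pr(\imath(v;\mathbf w)\le La')\to1$ for some $a'<R$.

Moreover, $\|\mathrm E[\mathbf h\mid v]\|^2/L\le\mathrm E[\|\mathbf h\|^2/L\mid v]$, and the right side tends to $\mathrm E\|h_1\|^2$ in mean.

Draw $K=\lfloor e^{LR}\rfloor$ independent copies of $v$ and average the corresponding conditional laws of $\mathbf h$. Replace each component with $\|\boldsymbol\mu_k\|^2>L(1+\mathrm E\|h_1\|^2)$ by a point mass at zero. The expected fraction of replaced components tends to zero. By (K4), there is a deterministic choice $Q\in\mathcal G_L(R)$ with

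$$\mathrm{TV}(P_{\mathbf w},Q_{\mathbf w})\to0,\qquad C_k\preceq I/\eta,\qquad \max_k\|\boldsymbol\mu_k\|^2=O(L). \tag{26}$$

Here $P_{\mathbf w}$ and $Q_{\mathbf w}$ are the laws of $\mathbf w$ under the true prior $P$ and under $Q$.

*2) Transfer to an arbitrary observation.* By sufficiency, we may replace (1) by an observation of $G\mathbf h$ in standard Gaussian noise, where $G=(A^{\mathrm T}\Sigma^{-1}A)^{1/2}$ and $\|G\|^2\le s/2$. Realize this observation as

$$\mathbf y=G\mathbf w+\mathbf z'',\qquad\mathbf z''\sim\mathcal N(0,I-G^2/s),$$

with independent $\mathbf z''$. The laws of $(\mathbf w,\mathbf y)$ under $P$ and $Q$ then have the total variation distance in (26), whatever $G$ is.

The conditional mean of $\mathbf z/\sqrt s$ given $(\mathbf h,\mathbf y)$ is $G(\mathbf y-G\mathbf h)/s$. Hence, under either prior, the CMEs of $\mathbf w$ and $\mathbf h$ are related by $\hat{\mathbf w}=\hat{\mathbf h}+G(\mathbf y-G\hat{\mathbf h})/s$. This gives

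$$\|\hat{\mathbf h}_Q-\hat{\mathbf h}\|\le2\|\hat{\mathbf w}_Q-\hat{\mathbf w}\|. \tag{27}$$

By (4) and (26), $\|\hat{\mathbf w}_Q\|^2\le c'(L+\|\mathbf y\|^2)$, where $c'$ is independent of $L$ and $G$. Let $\hat{\mathbf w}_b$ be the projection of $\hat{\mathbf w}$ onto the centered ball of radius $b\sqrt L$. For fixed $b$, the squared errors of $\hat{\mathbf w}_Q$ and $\hat{\mathbf w}_b$, divided by $L$, are bounded by a constant multiple of

$$1+(\|\mathbf w\|^2+\|\mathbf z''\|^2)/L.$$

This family is uniformly integrable in $L$ and $G$. Under $P$, this follows from stationarity, and under $Q$, from the second moment bound implied by (26). Switching between $P$ and $Q$ therefore changes either MSE by $o(L)$, uniformly in $G$. Since $\hat{\mathbf w}_Q$ is optimal under $Q$,

$$\mathrm E_P\|\mathbf w-\hat{\mathbf w}_Q\|^2\le\mathrm E_Q\|\mathbf w-\hat{\mathbf w}_b\|^2+o(L)\le\mathrm E_P\|\mathbf w-\hat{\mathbf w}_b\|^2+o(L).$$

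Subtracting the MMSE of $\mathbf w$ gives

$$\mathrm E_P\|\hat{\mathbf w}_Q-\hat{\mathbf w}\|^2\le\mathrm E_P\big[\|\hat{\mathbf w}\|^2\,1\{\|\hat{\mathbf w}\|^2>b^2L\}\big]+o(L).$$

The family $\|\hat{\mathbf w}\|^2/L\le\mathrm E_P[\|\mathbf w\|^2/L\mid\mathbf y]$ is uniformly integrable in $L$ and $G$. Divide by $L$, let $L\to\infty$ and then $b\to\infty$, and apply (27). ∎

## Appendix D: Proof of Theorem 3

*1) The derivative formula.* Cross-entropies are nonnegative, because $q^{(s)}\le1$. Taking $s'=s/4$ in (16) therefore gives

$$\tfrac{3s}8e_Q(s)\le\Lambda_Q(s)+\tfrac{\sqrt s}8\sqrt{d\,e_Q(s)}.$$

The choice $q=\gamma$ shows that $\Lambda(R,s)\le\frac12(m\log2\pi+m+s\,\mathrm E\|x_1\|^2)$. Hence, for a likelihood-optimal sequence, $e_{Q_L}(s)/L$ is bounded. Its limit points $\bar e$ obey a bound that is uniform over $s$ in any compact interval $\mathcal S\subset(0,\infty)$.

Divide (16) by $L$ and pass to the limit along a subsequence that realizes $\bar e$. The mixtures $Q_L$ are admissible at $s'$ as well, and $(\sqrt{s'}-\sqrt s)^2\le(s'-s)^2/s$. We obtain

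$$\Lambda(R,s')\le\Lambda(R,s)+\tfrac{\bar e}2(s'-s)+c\,(s'-s)^2,\qquad s,s'\in\mathcal S, \tag{28}$$

with one constant $c$ for the whole interval.

Likelihood-optimal sequences exist at every $s$. Thus $\Lambda(R,s)-cs^2$ has a supporting line from above at every point of $\mathcal S$. It is therefore concave, and differentiable outside a countable set. At a point of differentiability, (28) forces $\bar e=2\partial_s\Lambda(R,s)$ for every limit point. This proves (14).

*2) The single-letter formula.* Let $\Gamma(R)$ be the right side of (15). It is finite and nonincreasing. It is also convex, because mutual information is convex in the conditional law of $u$ given $y_1$.

Take $Q\in\mathcal G_L(R)$ with its label $J$. By (20),

$$\mathrm E[-\log q(\mathbf y)]\ge\mathsf I(J;\mathbf y)+\mathrm E[-\log q_J(\mathbf y)].$$

Factor $q_J(\mathbf y)=\prod_tg_{u_t}(y_t)$, where $u_t$ consists of the mean and covariance of $y_t$ given $y_1,\dots,y_{t-1}$ under $q_J$. These covariances are Schur complements of matrices $\succeq I$, so they are $\succeq I_m$. Since $y$ is i.i.d. and $u_t$ is a function of $(J,y_1,\dots,y_{t-1})$,

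$$LR\ge\mathsf I(J;\mathbf y)=\sum_t\mathsf I(J,y_1,\dots,y_{t-1};y_t)\ge\sum_t\mathsf I(u_t;y_t).$$

It follows that $\mathrm E[-\log q(\mathbf y)]\ge\sum_t\Gamma(\mathsf I(u_t;y_t))\ge L\,\Gamma(R)$.

Conversely, let $0<R'<R$, and take any $u$ that is feasible for $\Gamma(R')$ and has a finite objective. Use it independently in every block. By the law of large numbers, (22) holds for all $a>\mathsf I(u;y_1)$ and $b>\mathrm E[-\log g_u(y_1)]$. Lemma 3 gives $\Lambda(R,s)\le\Gamma(R')$. Let $R'\uparrow R$ and use the continuity of $\Gamma$ on $(0,\infty)$. ∎

## Appendix E: Proof of Theorem 4

Here $B$ is invertible. It suffices to consider subsequences along which the MSE is $O(L)$.

Under component $k$, the CME of $\mathbf x$ is $W_k\mathbf y+\mathbf b_k$, where $W_k=I-S_k^{-1}$ has norm at most one. Put $\mathbf f=W_J\mathbf y+\mathbf b_J$, so that $\mathrm E[\mathbf f\mid\mathbf x,\mathbf y]=\hat{\mathbf x}_Q$. The posterior sample $\mathbf x'$ of Lemma 1 can be generated by first drawing $J$, and then $\mathbf f=\mathrm E[\mathbf x'\mid\mathbf y,J]$. By (18),

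$$\mathrm E\|\mathbf f\|^2\le\mathrm E\|\mathbf x'\|^2=O(L).$$

We have $\mathsf I(J;\mathbf h,\mathbf y)\le\log K=o(L)$. Apply (K5) to the pairs $(h_t,y_t)$, conditionally on $J$. This gives a copy $(\tilde{\mathbf h},\tilde{\mathbf y})$ of $(\mathbf h,\mathbf y)$ that is independent of $J$ and differs from $(\mathbf h,\mathbf y)$ in $o(L)$ blocks on average. All blocks of both copies have the same square-integrable law. Uniform integrability therefore gives

$$\mathrm E\|\mathbf h-\tilde{\mathbf h}\|^2+\mathrm E\|\mathbf y-\tilde{\mathbf y}\|^2=o(L).$$

Let $\boldsymbol\epsilon=\mathbf h-\hat{\mathbf h}_{\mathrm{lin}}$ be the LMMSE error, and put $\boldsymbol\xi=(I_L\otimes B^{-\mathrm T})\boldsymbol\epsilon$. Define $\tilde{\boldsymbol\xi}$ in the same way from the copy. The LMMSE error is orthogonal to every affine function of the observation. Since the copy is independent of $J$, we have $\mathrm E[\tilde{\boldsymbol\xi}^{\mathrm T}(W_J\tilde{\mathbf y}+\mathbf b_J)]=0$. By the Cauchy–Schwarz inequality,

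$$\mathrm E[\boldsymbol\epsilon^{\mathrm T}\hat{\mathbf h}_Q]=\mathrm E[\boldsymbol\xi^{\mathrm T}\mathbf f]=\mathrm E[(\boldsymbol\xi-\tilde{\boldsymbol\xi})^{\mathrm T}\mathbf f]+\mathrm E[\tilde{\boldsymbol\xi}^{\mathrm T}W_J(\mathbf y-\tilde{\mathbf y})]=o(L).$$

Consequently,

$$\mathrm E\|\mathbf h-\hat{\mathbf h}_Q\|^2=\mathrm E\|\boldsymbol\epsilon\|^2+\mathrm E\|\hat{\mathbf h}_Q-\hat{\mathbf h}_{\mathrm{lin}}\|^2+o(L),$$

which proves the claim. ∎
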